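# Intermediate coding schemes in non-lazy networks classifying orthogonal inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of van Meegen and Sompolinsky predicts that a non-lazy Bayesian ReLU classifier stores its task in a bounded number of outlier neurons. We determine how far this sparse code extends to nearby nonlinearities. We analyze the exact posterior for one hidden layer of width $N$, two balanced classes of $P\propto N$ orthogonal inputs, and a fixed low positive temperature. For leaky ReLU with slope $\lambda$ bounded away from one, the number of outliers stays bounded only if $\lambda=O(\sqrt{\log N/N})$. We obtain this number with its sharp constant. Every fixed slope in $(0,1)$ produces a new coding scheme, in which order $N/\log N$ neurons carry weights of order $\sqrt{\log N}$. An imbalance of much more than $\sqrt{P\log P}$, but $o(P)$, examples restores the sparse code. For every $\theta\in(0,1)$ we construct a nonlinearity arbitrarily close to ReLU with $N^{\theta+o(1)}$ outliers. For GELU, SiLU, and ELU, the readout is spread over order $N$ neurons.

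## I. Introduction

A wide network can implement the same function with a few neurons or with many. Which option learning selects is a basic question about neural representations. It is most relevant in the non-lazy regime, where the output is scaled by the inverse width and the hidden layer adapts strongly to the task [2, 3].

Van Meegen and Sompolinsky [1] addressed this question for the Bayesian posterior, using a saddle point approximation supported by sampling. They found three coding schemes. Linear networks use an analog code, and sigmoidal networks use a redundant code. Both involve order $N$ neurons. ReLU networks use a sparse code, carried by $O(1)$ outliers with weights of order $\sqrt N$.

This leaves two questions. First, the rescaling that produces the outlier equations in [1] needs only positive homogeneity, which leaky ReLU shares. Does the sparse code extend to leaky ReLU, or to the other common substitutes for ReLU? Second, can a code involve a number of neurons strictly between $O(1)$ and order $N$?

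We answer both questions rigorously on the binary task with orthogonal inputs that introduces the three schemes in Fig. 1 of [1]. For balanced classes, a leak of size $N^{-1/2+o(1)}$ already destroys the sparse code, and every intermediate power of $N$ occurs. We treat leaky ReLU first, then perturbations of ReLU, and then GELU, SiLU, and ELU. Related work is discussed in Sec. III, and the proofs are in the appendices.

## II. Results

### A. Setup

#### 1. Weight Posterior

The network is

$$f(x)=\frac1N\sum_{i=1}^N a_i\,\phi(z_i(x)),\qquad z_i(x)=\frac{W_i\cdot x}{\sqrt{N_0}} .$$

The $P$ training inputs satisfy $x_\mu\cdot x_\nu=N_0\delta_{\mu\nu}$, and $P_\pm$ of them have target $y_\mu=\pm1$. We use the posterior of [1], including its scaling of temperature and readout prior. Its density is proportional to

$$\exp\Big[-\frac{N}{2T}\sum_{\mu}(y_\mu-f(x_\mu))^2-\frac P2|\mathbf a|^2-\frac12\sum_i|W_i|^2\Big].\tag{1}$$

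Throughout, $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$, and $T\in(0,1/\sqrt2)$ is fixed. The simulations in [1] use $T=10^{-4}$. We measure class imbalance by

$$d=1+(P_+-P_-)^2/P$$

and always assume $d=o(N)$. The classes are called *balanced* if $d=o(\log N)$. This covers independent fair labels, for which $d$ is bounded in probability. "With high probability" (w.h.p.) means with posterior probability tending to one.

#### 2. Outliers and Bulk

Neuron $i$ is an *outlier* if $|a_i|>1$. The other neurons form the *bulk*. Let $k_\pm$ count the outliers with $\pm a_i>1$, and set

$$K=k_++k_-,\qquad A_\pm=\sum_{\pm a_i>1}a_i^2,\qquad B=\sum_{|a_i|\le1}a_i^2 .$$

### B. Leaky ReLU Networks

Let $\phi=\phi_\lambda$, where $\phi_\lambda(z)=\max(z,\lambda z)$. The slope may depend on $N$, subject to $0\le\lambda\le\lambda_0$ for a fixed $\lambda_0\in(0,1)$. Define

$$t=\sqrt{\frac{2}{1+\lambda^2}},\qquad t_\pm=t\sqrt{\frac{P}{2P_\pm}},\qquad w=\frac{1/t-T}{1+\lambda^2}.\tag{2}$$

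#### 1. Structure of the Code

The outliers are the neurons that carry the task.

**Proposition 1.** There are a constant $C$ and a set $\mathcal G$ of readouts, with $\mathbf a\in\mathcal G$ w.h.p., such that on $\mathcal G$

$$B\le Cd,\qquad |A_\pm-wN|\le C\sqrt{Nd}.$$

Given any $\mathbf a\in\mathcal G$, every neuron $i$ and every training input with $y_\mu=\pm1$ satisfy

$$\Pr\big(|z_i(x_\mu)-\phi_\lambda(\pm t_\pm a_i)|>s\ \big|\ \mathbf a\big)\le Ce^{-s^2/4},\qquad s\ge0 .$$

The bulk therefore contributes only $O(\sqrt{d/N})$ to a training output, in mean. A large outlier has activation close to $t|a_i|$ on the class matching its sign, and close to $-\lambda^2t|a_i|$ on the other class.

#### 2. Number of Outliers

Each class is assigned a total squared readout of about $wN$. Our main result says how many neurons share it. Set

$$b^2=\frac{(1+\lambda^2)\log N}{\lambda^2},\qquad \kappa=\frac{wN}{b^2}=\frac{w\lambda^2}{1+\lambda^2}\,\frac{N}{\log N},\tag{3}$$

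with $\kappa=0$ when $\lambda=0$.

**Theorem 1.** Let the classes be balanced.

(a) If $\limsup\kappa<2$, then $k_+=k_-=1$ w.h.p.

(b) If $\kappa\to x\in(1,\infty)$, then $K$ is at most a constant w.h.p. If $x$ is not an integer, then $k_+=k_-=\lfloor x\rfloor$ w.h.p.

(c) If $\kappa\to\infty$, then, in probability,

$$\frac{k_\pm}{\kappa}\to1,\qquad \frac1K\sum_{|a_i|>1}\Big|\frac{a_i^2}{b^2}-1\Big|\to0 .$$

At $\lambda=0$, part (a) agrees with the sparse code predicted in [1]. The code with one neuron per class persists up to

$$\lambda_c=\sqrt{\frac{2\log N}{(2^{-1/2}-T)\,N}} .$$

Beyond $\lambda_c$, the number of neurons per class rises in integer steps. For any fixed $\lambda\in(0,1)$, the code has $\Theta(N/\log N)$ neurons, almost all with readouts $\pm(1+o(1))b$. Their number diverges while their fraction vanishes, so this scheme differs from all three in [1].

The mechanism is entropic. By homogeneity, a neuron can be split into smaller copies without changing the function or the prior energy, and splitting gains entropy. A smaller copy, however, has preactivations closer to the kink of $\phi_\lambda$. The exact posterior assigns it a cost of order $P\,\bar\Phi(\lambda t|a|)$, where $\bar\Phi$ is the Gaussian tail. For ReLU this cost is of order $P$ at every amplitude, so the posterior uses as few outliers as possible. With a leak, the cost vanishes above the amplitude $b$, and the outliers split until they reach it.

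#### 3. Class Imbalance

The balance condition in Theorem 1 is sharp in order of magnitude.

**Theorem 2.** Fix $\lambda\in(0,1)$. If $d/\log N\to\infty$ and $d=o(N)$, there is a constant $C$ such that $2\le K\le C$ w.h.p.

Thus relabeling slightly more than $\sqrt{P\log P}$ examples, a vanishing fraction of the data, reduces the code from order $N/\log N$ neurons to a bounded number.

### C. Perturbed ReLU Networks

The cost of an outlier can also be made to decay polynomially. With $z_+=\max(z,0)$, consider

$$\phi(z)=\phi_\lambda(z)-\epsilon\chi(z),\qquad \chi(z)=\frac{z_+}{(1+z_+)^{p+2}},\qquad p=\frac{2}{1-\theta}.\tag{4}$$

**Theorem 3.** Fix $\theta,\lambda\in(0,1)$ and a sufficiently small $\epsilon>0$. Proposition 1 holds for the nonlinearity (4). For balanced classes there are constants $c,C>0$ such that, w.h.p.,

$$cN^\theta\le K\le CN^\theta\log^2N .$$

This nonlinearity is increasing and does not depend on $N$. Since $|\chi'|\le1$, its difference from ReLU has Lipschitz constant at most $\max(\lambda,\epsilon)$. Every exponent in $(0,1)$ therefore occurs in every Lipschitz neighborhood of ReLU.

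### D. GELU, SiLU, and ELU Networks

These three functions differ from ReLU by a bounded amount, and each takes negative values. This rules out a sparse code.

**Theorem 4.** Let $\phi$ be a fixed continuous function such that $\phi-\phi_0$ is bounded, $\phi(z)-z\to0$ as $z\to\infty$, and $\inf\phi<0$. Let $d=o(N)$. There are a finite set $\mathcal A\subset\mathbb R$ and a constant $c>0$ such that

$$\frac1N\sum_i\operatorname{dist}(a_i,\mathcal A)^2\to0$$

in probability, and at least $cN$ neurons have $|a_i|\ge c$ w.h.p.

The readout thus has the redundant form that [1] associates with sigmoidal networks. No set of $o(N)$ neurons holds a nonvanishing share of $|\mathbf a|^2$.

## III. Discussion

On balanced binary classification of orthogonal inputs, the size of the code depends on the nonlinearity as follows.

| Nonlinearity | Neurons carrying the readout |
|---|---|
| Leaky ReLU with $\lambda=O(\sqrt{\log N/N})$, including ReLU | $O(1)$ |
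| Perturbed ReLU (4) | $N^{\theta+o(1)}$ |
| Leaky ReLU with fixed $\lambda\in(0,1)$ | $\Theta(N/\log N)$ |
| GELU, SiLU, ELU | $\Theta(N)$ |

*Outliers in Bayesian Networks.* The closest work is [1]. The model, the separation into bulk and outliers, and the exponentially tilted law of the preactivations come from there. We use the tilt as an exact identity and bound the remaining factor, in place of a saddle point approximation. Rubin, Seroussi, and Ringel [4] describe transitions to a mixture of Gaussian and specialized neurons. Baglioni et al. [5] find finitely many condensed units in the standard scaling. They decompose the partition function by the number of such units, as we do, and evaluate the sectors approximately. We know of no earlier result exhibiting a diverging but subextensive code in this posterior, or the threshold $\lambda_c$.

*Splitting and Entropy.* The freedom to split homogeneous neurons is well known. Kobialka et al. [6] and Rügamer [7] study the distribution of the splitting coefficients for a fixed assignment of neurons. Portilheiro et al. [8] derive an entropic preference for inactive neurons as the regularization vanishes. Theorem 1 determines how many copies the posterior selects when width and data grow together.

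*Condensation.* Our proof reduces the network to a model in which a nearly conserved mass is shared among sites, as in zero-range processes [9]. Schwarzkopf, Evans, and Mukamel [10] obtained many mesoscopic condensates in such processes by choosing non-monotonic hopping rates. The intermediate codes are an analogue of that phase, arising here from a fixed activation function.

*Limitations.* The results are asymptotic. They concern one hidden layer, two classes, orthogonal inputs, and positive temperature. We do not count outliers in the crossover $d\asymp\log N$, or when the class fractions have unequal limits.

## Appendix A: Leaky ReLU Networks

Constants $c,C>0$ do not depend on $N$ and may change between occurrences. The symbol $\asymp$ denotes bounds in both directions up to such constants. Error terms are uniform over the configurations considered, and $N$ is taken large. We write $\gamma$, $\Phi$, and $\bar\Phi$ for the density, distribution function, and tail of a standard Gaussian $g$. Note that $t_\pm=t+O(\sqrt{d/N})$, that $1\le t_\pm\le2$, and that $c\le w\le1$.

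### 1. Readout Posterior

Under the prior, the preactivations $z_i(x_\mu)$ are independent standard Gaussians. Integrating them out of (1) gives the unnormalized readout density

$$\pi(\mathbf a)=e^{-P|\mathbf a|^2/2}\prod_\pm\Big(\mathbb E\,e^{-(S_\pm-N)^2/2NT}\Big)^{P_\pm},\qquad S_\pm=\pm\sum_ia_i\phi(g_i).\tag{A1}$$

Put $\psi(s)=\log\mathbb E e^{s\phi(g)}$ and $p_s(z)=\gamma(z)e^{s\phi(z)-\psi(s)}$. For any real $\tau_\pm$, completing the square gives

$$\mathbb E\,e^{-(S_\pm-N)^2/2NT}=q_\pm\exp\Big[\sum_i\psi(\pm\tau_\pm a_i)-N\big(\tau_\pm-\tfrac T2\tau_\pm^2\big)\Big].\tag{A2}$$

Here $q_\pm\le1$ is the mean of $F_\pm(S_\pm)$ when the $g_i$ are independent with densities $p_{\pm\tau_\pm a_i}$, and

$$F_\pm(x)=\exp[-(x-N+\tau_\pm NT)^2/2NT].$$

Until Appendix C we take $\tau_\pm=t_\pm$. The posterior density is then $\rho/Z$, where $Z=\int\rho$ and

$$\rho(\mathbf a)=L(\mathbf a)\prod_ie^{-U(a_i)},\qquad L=\prod_\pm\Big(\frac{q_\pm}{\sqrt{Tt_\pm}}\Big)^{P_\pm}\le e^{CN},\tag{A3}$$

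$$U(a)=\frac P2a^2-P_+\psi(t_+a)-P_-\psi(-t_-a)=-P_+h(t_+a)-P_-h(-t_-a).\tag{A4}$$

In the last expression $h(s)=\psi(s)-\phi_\lambda(s)^2/2$. The quadratic terms cancel because $P_\pm t_\pm^2=P/(1+\lambda^2)$.

### 2. Single Neuron Potential

Sections A.3 and A.4 use only the bound $|\phi(z)|\le|z|$ and the following four properties.

**(P1)** For $|a|\le1$, we have $U(a)\ge cPa^2-Cd$.

**(P2)** For $|a|>1$, we have $0\le U(a)\le CN$. If also $a^2\le\frac12\log N$, then $U(a)\ge\log^2N$.

**(P3)** There is a sequence $\eta\to0$ with the following property. For $|a|>1$ and either sign, let $X=\pm a\phi(z)$ with $z\sim p_{\pm t_\pm a}$. Let $Y$ be Gaussian with variance $\phi_\lambda(\pm a)^2$ and mean $t_\pm\phi_\lambda(\pm a)^2$. Then every 1-Lipschitz function $F$ satisfies

$$|\mathbb EF(X)-\mathbb EF(Y)|\le\eta N^{-1/2}(1+U(a)).$$

**(P4)** For all $s$ and $z$, we have $p_s(z)\le Ce^{-(z-\phi_\lambda(s))^2/4}$.

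Define $u(a)=\lambda t_-a$ for $a>0$, and $u(a)=\lambda t_+|a|$ for $a<0$.

**Lemma 1.** Leaky ReLU satisfies (P1)–(P4). Moreover,

$$U(a)\asymp P\,\bar\Phi(u(a))\quad\text{for }|a|\ge1,\tag{A5}$$

$$U(a)=-(1+o(1))\tfrac P2\log\Phi(u(a))\quad\text{if }\lambda\to0\text{ and }|a|\to\infty.\tag{A6}$$

*Proof.* For $s\ge0$, set

$$R(s)=e^{s^2/2}\bar\Phi(s)=\int_0^\infty e^{-sz}\gamma(z)\,dz,\qquad \delta(s)=R(\lambda s)-R(s),\qquad \beta(s)=e^{-\lambda^2s^2/2}\delta(s).$$

Integrating over the two half-lines gives

$$e^{h(s)}=1+e^{-s^2/2}\delta(s),\qquad e^{h(-s)}=1-\beta(s).\tag{A7}$$

The formulas

$$s\delta(s)=\int_0^\infty(e^{-\lambda x}-e^{-x})\gamma(x/s)\,dx,\qquad \frac{\delta(s)}s=\int_\lambda^1\!\!\int_0^\infty ze^{-\xi sz}\gamma(z)\,dz\,d\xi$$

show that $s\delta(s)$ increases and $\delta(s)/s$ decreases. Hence $\delta(s)\ge cs$ on $[0,2]$, and $\delta(t_+a)/\delta(t_-a)\to1$ uniformly in $a>0$.

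*Small amplitudes.* By (A7), $e^{h(s)+h(-s)}\le1-\beta(s)^2$. Thus $-h(s)-h(-s)\ge cs^2$ for $|s|\le2$. On this interval $h$ is uniformly Lipschitz, and $h(0)=0$. Equation (A4) gives $U(a)\ge cPa^2-C\sqrt{Pd}\,|a|$ for $|a|\le1$, which implies (P1).

*Large amplitudes.* By symmetry, take $a\ge1$. We have

$$\beta(s)=\bar\Phi(\lambda s)\,[1-R(s)/R(\lambda s)]\le\tfrac12 .$$

The function $R$ is strictly decreasing, and $R(s)\sim(s\sqrt{2\pi})^{-1}$. Therefore $R(s)/R(\lambda s)\le R(s)/R(\lambda_0s)\le1-c$ for $s\ge1$. It follows that $-h(-s)\asymp\bar\Phi(\lambda s)$ there. Also, by (A7),

$$0\le P_+h(t_+a)\le(1+o(1))\,e^{-ca^2}P_-\beta(t_-a)\le(1+o(1))\,e^{-ca^2}P_-|h(-t_-a)| .$$

This proves (A5). It also proves (A6), because $R(s)/R(\lambda s)\to0$ when $\lambda\to0$ and $s\to\infty$. Since $\lambda t_\pm\le1$, property (P2) follows from (A5).

*Gaussian approximation.* Again take $a>1$, and let $s=\pm t_\pm a$. On the half-line $sz>0$ we have $p_s(z)=e^{-h(s)}\gamma(z-\phi_\lambda(s))$. Hence, on $(0,\infty)$, the law of $X$ is $e^{-h(s)}$ times that of $Y$. Normalizing $F(0)=0$ gives

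$$|\mathbb EF(X)-\mathbb EF(Y)|\le\mathbb E(-X)_++\mathbb E(-Y)_++|e^{-h(s)}-1|\,\mathbb EY_+ .$$

With $u=|\phi_\lambda(s)|$, the variable $Y$ has the law of $u(u+g)/t_\pm$. Thus $\mathbb EY_+\le C(1+u^2)$ and $\mathbb E(-Y)_+\le Cu\bar\Phi(u)$.

If $s<0$, then $u=u(a)$ and $|e^{-h(s)}-1|\le2\bar\Phi(u)$. Since $|s|\ge\max(1,u)$,

$$\mathbb E(-X)_+\le e^{-u^2/2}\int_0^\infty az\,e^{-|s|z}dz\le\frac{e^{-u^2/2}}{|s|}\le C\bar\Phi(u).$$

If $s>0$, then both $|e^{-h(s)}-1|$ and $\mathbb E(-X)_+$ are at most $Ce^{-s^2/2}$. The total error is at most $C(1+s^2)e^{-s^2/2}\le C\bar\Phi(u(a))$, because $u(a)\le(1-c)s$.

In both cases the error is at most

$$C(1+u(a)^2)\,\bar\Phi(u(a))\le C\log N\,\big(\bar\Phi(u(a))+N^{-1}\big).$$

For the last step, distinguish whether $u(a)^2\le4\log N$. By (A5), this is (P3) with $\eta=C\log N/\sqrt N$.

*Tails.* If $sz\ge0$, then $s\phi(z)\le\phi_\lambda(s)z$. Otherwise $s\phi(z)\le0$. In either case,

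$$s\phi(z)-\tfrac12z^2-\tfrac12\phi_\lambda(s)^2\le-\tfrac14(z-\phi_\lambda(s))^2 .$$

Since $h$ is bounded below, (P4) follows. ∎

### 3. Likelihood Factor

We next bound $L$. Let $\mathcal E=\sum_{|a_i|>1}U(a_i)$ be the energy of the outliers. Define

$$\sigma_\pm=T+\frac{A_\pm+\lambda^2A_\mp}N,\qquad r_\pm=\pm\sum_{|a_i|\le1}a_i\psi'(\pm t_\pm a_i),\qquad \Delta_\pm=Nt_\pm\sigma_\pm+r_\pm-N .$$

Since $\psi''\le C$ on $[-2,2]$,

$$r_\pm=\pm\,\mathbb E\phi(g)\sum_{|a_i|\le1}a_i+O(B)=O(\sqrt{NB}).\tag{A8}$$

We evaluate $q_\pm$ by Lindeberg's replacement method. First replace the bulk part of $S_\pm$ by its tilted mean $r_\pm$. That part has variance $O(B)$, and $\|F_\pm''\|_\infty\le C/N$, so the error is $O(B/N)$. Next replace the outlier terms one at a time by the Gaussians in (P3). Since $\|F_\pm'\|_\infty\le CN^{-1/2}$, the error is $O(\eta(\mathcal E+K)/N)$. The remaining integral is Gaussian, and gives

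$$\frac{q_\pm}{\sqrt{Tt_\pm}}=\frac{e^{-\Delta_\pm^2/2N\sigma_\pm}}{\sqrt{t_\pm\sigma_\pm}}+O\Big(\frac{B+\eta(\mathcal E+K)}N\Big).\tag{A9}$$

For a constant $M$, let

$$\mathcal G_M=\{|\mathbf a|^2\le MN,\ \ B\le Md,\ \ \mathcal E\le MN,\ \ |\Delta_\pm|\le M\sqrt N\}.$$

**Lemma 2.** On $\mathcal G_M$, with constants depending on $M$, we have $q_\pm\ge c$, $A_\pm=wN+O(\sqrt{Nd})$, and

$$\log L\le Cd+C\eta(\mathcal E+K).$$

If also $|\Delta_\pm|\le1$, then $\log L\ge-Cd-C\eta(\mathcal E+K)$.

*Proof.* On $\mathcal G_M$, the main term of (A9) is bounded below and the error is $o(1)$. Hence $q_\pm\ge c$. Next,

$$t_\pm\sigma_\pm=1+(\Delta_\pm-r_\pm)/N=1+O(\sqrt{d/N}).$$

These are two linear equations for $A_\pm$, with determinant $1-\lambda^4\ge c$. Solving them gives the stated estimate.

Now take logarithms in (A9), multiply by $P_\pm$, and add. By (A8),

$$P_+r_++P_-r_-=O\big(|P_+-P_-|\sqrt{NB}+NB\big)=O(Nd).$$

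Consequently,

$$\log L=-\sum_\pm\frac{P_\pm}{2N}\Big(\Delta_\pm+\frac{\Delta_\pm^2}{\sigma_\pm}\Big)+O\big(d+\eta(\mathcal E+K)\big).$$

The first term is bounded above. It is also bounded below when $|\Delta_\pm|\le1$. ∎

### 4. Partition Function

**Bulk neurons.** Let $Z_0=\int_{-1}^1e^{-U(a)}da$, and let $\nu$ be the law with density $e^{-U}/Z_0$ on $[-1,1]$. Jensen's inequality gives $\psi(s)\ge s\,\mathbb E\phi(g)$, so

$$U(a)\le\tfrac P2(a-a_0)^2-\tfrac P2a_0^2,\qquad a_0=\mathbb E\phi(g)\,\frac{P_+t_+-P_-t_-}P=o(1).$$

Together with (P1), this yields

$$cN^{-1/2}e^{Pa_0^2/2}\le Z_0\le N^{-1/2}e^{Cd},\qquad \mathbb E_\nu e^{cPa^2}\le e^{Cd}.\tag{A10}$$

In particular, $\mathbb E_\nu a^2\le Cd/N$.

**Lower bound.** For an integer $1\le k=o(N)$, put $\bar a^2=wN/k$ and $\zeta=\log^{-2}N$. Let $\bar U_k$ be the supremum of $U$ on the window

$$|a^2-\bar a^2|\le1+\big(\zeta+(d/N)^{1/3}\big)\bar a^2 .\tag{A11}$$

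**Lemma 3.** If $k\bar U_k=O(N)$, then

$$\frac Z{Z_0^N}\ge N^{-2}e^{-Cd}\Big[\frac{c\,\zeta\,(N/k)^{3/2}}{Z_0}\Big]^{2k}e^{-(2+o(1))k\bar U_k}.\tag{A12}$$

*Proof.* Choose $k$ positive and $k$ negative outliers. There are at least $(N/2k)^{2k}$ choices. By Markov's inequality, the remaining neurons have $B\le Cd$ with $\nu$-probability at least $1/2$. Fix such a bulk. The equations $\Delta_\pm=0$ then have a solution $A_\pm^\circ=wN+O(\sqrt{Nd})$.

For each sign, parametrize the squared amplitudes by

$$a_j^2=A_\pm^\circ/k+\omega_j-\omega_{j-1},\qquad j=1,\dots,k,$$

where $\omega_0=0$, $\omega_1,\dots,\omega_{k-1}\in[0,\zeta\bar a^2]$, and $\omega_k\in[0,1/4]$. All these amplitudes lie in the window (A11). Also $A_\pm-A_\pm^\circ\in[0,1/4]$, so $|\Delta_\pm|\le1$. The configurations therefore lie in some fixed $\mathcal G_M$, and the lower bound in Lemma 2 applies.

The map from $(\omega_j)$ to $(a_j^2)$ has Jacobian one, and $2|a_j|\le3\bar a$. The volume for each sign is thus at least

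$$\tfrac14(\zeta\bar a^2)^{k-1}(3\bar a)^{-k}\ge\frac{(\zeta\bar a/3)^k}{4N}.$$

Multiplying these factors and using $\mathcal E\le2k\bar U_k$ proves (A12). ∎

**Lemma 4.** For a sufficiently large constant $M$, we have $\mathbf a\in\mathcal G_M$ w.h.p.

*Proof.* Lemma 3 with $k=1$, together with (P2) and (A10), gives

$$Z\ge Z_0^Ne^{-CN}\ge e^{-CN\log N}.\tag{A13}$$

By (A1) and (A2), $\rho\le\exp(CN^2-P|\mathbf a|^2/2)$. Hence $|\mathbf a|^2\le M_1N$ w.h.p. for a large constant $M_1$. Restrict to this event.

At most $2M_1N/\log N$ neurons now have $a_i^2>\frac12\log N$. Each outlier has at most $N$ possible indices and ranges over an interval of length $C\sqrt N$. Also $Z_0^{-1}\le C\sqrt N$. Integrating over the outlier amplitudes and using (P2), we obtain

$$\sum_K\binom NKZ_0^{-K}\int e^{-\mathcal E/2}\le\sum_KN^{3K}\exp\Big[-\tfrac12\Big(K-\frac{2M_1N}{\log N}\Big)_+\log^2N\Big]\le e^{CN}.$$

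Combine this with (A3), (A10), and (A13). Within the restriction, the events

$$\mathcal E>MN,\qquad B>Md,\qquad \min_\pm q_\pm<1/M$$

have probabilities at most

$$e^{CN-MN/2},\qquad e^{CNd-cPMd},\qquad e^{CN}M^{-P/3},$$

respectively. Here $c$ and $C$ do not depend on $M$, so all three probabilities vanish for large $M$.

Outside these events, the error in (A9) is $o(1)$ and $T\le\sigma_\pm\le T+M_1$. The bound $q_\pm\ge1/M$ then forces $\Delta_\pm=O(\sqrt N)$. Enlarging $M$ completes the proof. ∎

Fix this $M$ and write $\mathcal G=\mathcal G_M$.

**Proof of Proposition 1.** The bounds on $B$ and $A_\pm$ follow from Lemmas 2 and 4. Given $\mathbf a$, the preactivations on an input of class $\pm$ have joint density

$$\frac{F_\pm(S_\pm)}{q_\pm}\prod_ip_{\pm t_\pm a_i}(z_i).$$

On $\mathcal G$ the first factor is at most $C$. The tail bound follows from (P4). ∎

**Counting for balanced classes.** For the rest of this subsection, assume $d=o(\log N)$. Put

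$$H(k)=k\log(N^2/k^{3/2}).$$

On $[1,N]$, both $H(k)/k$ and $H'(k)$ lie between $(\frac12-o(1))\log N$ and $2\log N$.

On $\mathcal G$ we have $k_\pm\ge1$. The outliers of one sign can be chosen in at most $(eN/k_\pm)^{k_\pm}$ ways. By Lemma 2, their amplitudes lie in a spherical shell of volume at most

$$(CN/k_\pm)^{k_\pm/2}\cdot Ck_\pm\sqrt{d/N}.$$

Use the upper bound on $L$ and the estimate $Z_0=N^{-1/2+o(1)}$, and divide by (A12). For every $k$ allowed in Lemma 3, all prescribed counts $k_\pm$, and every $E\ge0$, this gives

$$\begin{aligned}\log\Pr(\mathcal G,\,k_+,\,k_-,\,\mathcal E\ge E)\le{}&H(k_+)+H(k_-)-2H(k)+\log N+o((K+k)\log N)\\&-(1-o(1))E+(2+o(1))k\bar U_k.\end{aligned}\tag{A14}$$

The term $\log N$ combines the factor $N^{-2}$ in (A12) with the two shell factors $N^{-1/2}$.

Suppose now that $U\ge\log^2N$ on $1<|a|\le b_1$, and set

$$k_1=\lfloor(wN+N^{2/3})/b_1^2\rfloor .$$

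Suppose also that $\bar U_{k_2}\le1$ for some integer $k_2$ with $1\le k_2\le k_1=o(N)$. On $\mathcal G$, at most $k_1$ outliers of each sign exceed $b_1$ in amplitude. Hence

$$\mathcal E\ge\log^2N\sum_\pm(k_\pm-k_1)_+ .$$

Insert this into (A14) with $k=k_2$. The bounds on $H'$ give

$$\frac{\log\Pr(\mathcal G,\,k_+,\,k_-)}{\log N}\le4(k_1-k_2)+1+o(k_1)-\frac13\sum_\pm|k_\pm-k_1| .\tag{A15}$$

If $k_1$ is bounded, the coefficient $1/3$ can be replaced by $3/2$, because then $H'=(2-o(1))\log N$ on $[1,k_1]$.

### 5. Number of Outliers

**Proof of Theorem 1(b) and (c).** Fix a small $\varepsilon>0$, and take

$$b_1^2=(1-\varepsilon)b^2,\qquad k_2=\lfloor\kappa/(1+\varepsilon)\rfloor .$$

Since $(\lambda tb)^2=2\log N$, estimate (A5) gives $U\ge N^{\varepsilon/2}$ on $1<|a|\le b_1$. On the window (A11) for $k_2$ we have $a^2\ge(1+\varepsilon/2)b^2$, so $\bar U_{k_2}\le1$. Thus (A15) applies, with

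$$k_1=\lfloor(1+o(1))\kappa/(1-\varepsilon)\rfloor .$$

In case (b), $k_1$ is bounded. Summing (A15) shows that $K$ is bounded w.h.p. If $x$ is not an integer, then $k_1=k_2=\lfloor x\rfloor$ for small $\varepsilon$. A pair $(k_+,k_-)$ at $\ell^1$ distance $j\ge1$ from $(k_1,k_1)$ then has probability at most $N^{1+o(1)-3j/2}$ within $\mathcal G$. There are at most $4j$ such pairs, so their total probability tends to zero.

In case (c), summing (A15) gives $k_\pm=(1+O(\varepsilon))\kappa$ w.h.p. Hence $k_\pm/\kappa\to1$.

To control the amplitudes, suppose that $K\le3\kappa$ and that at least $\varepsilon\kappa$ outliers have $|a_i|\le b_1$. Then $\mathcal E\ge\varepsilon\kappa\log^2N$, and (A14) shows that this event has vanishing probability. The average of $(1-a_i^2/b^2)_+$ over the outliers therefore tends to zero. The average of $a_i^2/b^2$ is $(A_++A_-)/Kb^2$, which tends to one. Together these prove the last assertion of (c). ∎

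**Proof of Theorem 1(a).** Here $\lambda\to0$. Put

$$u_*=\lambda t\sqrt{wN}=\sqrt{2\kappa\log N},\qquad U_*=-\tfrac P2\log\Phi(u_*).$$

Multiplying $u_*$ by $1+O(\log^{-2}N)$ changes $U_*$ by a factor $1+o(1)$. Thus (A6) gives $\bar U_1=(1+o(1))U_*$.

Work on $\mathcal G$, and call the largest outlier of each sign *leading*. Every other outlier has $a^2\le(1+o(1))wN/2$, and so $u(a)\le(1+o(1))u_*/\sqrt2$. By (A5) and $\limsup\kappa<2$, its energy is at least

$$\tilde U=c\max(U_*,N^c)$$

for some $c>0$. We claim that

$$\mathcal E\ge(2-o(1))U_*+\tfrac12(K-2)\tilde U .$$

If $K$ exceeds a large constant, this follows from $\mathcal E\ge(K-2)\tilde U$. Otherwise both leading outliers satisfy $cN\le a^2\le wN+O(\sqrt{Nd})$. By (A6), each then has energy at least $(1-o(1))U_*$, and the claim follows again.

Apply (A14) with $k=1$. The terms $2U_*$ cancel, leaving

$$\Pr(\mathcal G,\,K\ge3)\le\sum_{K\ge3}K\exp\big[3K\log N+o(U_*)-\tfrac13(K-2)\tilde U\big]\to0 .$$

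Since $k_\pm\ge1$ on $\mathcal G$, this proves (a). ∎

**Proof of Theorem 2.** For leaky ReLU, $\mathbb E\phi(g)=(1-\lambda)/\sqrt{2\pi}>0$. Also $|P_+t_+-P_-t_-|\asymp|P_+-P_-|$. Since $d\to\infty$, it follows that $Pa_0^2\asymp d$. By (A10), $Z_0\ge cN^{-1/2}e^{cd}$.

Count indices and amplitudes as in Lemma 4, and use Lemma 2 with $\mathcal E\ge0$. This gives

$$\int_{\mathcal G\cap\{K=j\}}\rho\le Z_0^Ne^{Cd}\,(N^3e^{-cd})^j .$$

For fixed $\lambda>0$, (A5) gives $\bar U_1\le1$. Since $\log N=o(d)$, Lemma 3 yields $Z\ge Z_0^Ne^{-Cd}$. Therefore

$$\Pr(\mathcal G,\,K=j)\le e^{(C-cj)d}.$$

Summing over $j$ above a large constant proves the upper bound. The lower bound holds because $k_\pm\ge1$ on $\mathcal G$. ∎

## Appendix B: Perturbed ReLU Networks

### 1. Single Neuron Potential

We verify (P1)–(P4) for the nonlinearity (4), with $\epsilon\le1/4$. Let $\mathbb E_s$ denote expectation under the tilted law of the unperturbed function $\phi_\lambda$, and let $\|\cdot\|$ be the associated $L^2$ norm. Put

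$$J(s)=-\log\mathbb E_se^{-\epsilon s\chi}.$$

If $U_\lambda$ is the potential of leaky ReLU, then

$$U(a)=U_\lambda(a)+P_+J(t_+a)+P_-J(-t_-a).$$

In the next three estimates, the constants do not depend on $\epsilon$.

*Small tilts.* For $|s|\le2$, we have $J(s)=\epsilon s\,\mathbb E\chi(g)+O(\epsilon s^2)$. Thus $U-U_\lambda=O(\epsilon Pa^2+\sqrt{Pd}\,|a|)$ on $[-1,1]$. Property (P1) persists for small $\epsilon$.

*Positive tilts.* For $s\ge1$, property (P4) of $\phi_\lambda$ gives $\|\chi\|\le Cs^{-p-1}$. Hence $\|e^{-\epsilon s\chi}-1\|\le C\epsilon s^{-p}$, and Jensen's inequality gives $J(s)\le C\epsilon s^{-p}$. The interval $[s,s+1]$ has probability at least $c$ under $\mathbb E_s$, and $s\chi\asymp s^{-p}$ on it. Therefore $J(s)\ge c\epsilon s^{-p}$.

*Negative tilts.* For $s\le-1$, the unperturbed tilted density on $z>0$ is at most $e^{-\lambda^2s^2/2-|s|z}$. Since $\chi(z)\le z_+$,

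$$0\le-J(s)\le e^{-\lambda^2s^2/2}\int_0^\infty(e^{\epsilon|s|z}-1)e^{-|s|z}dz\le C\epsilon\,\bar\Phi(\lambda|s|).$$

The same density bound gives $\|\chi\|+\|e^{-\epsilon s\chi}-1\|\le Ce^{-\lambda^2s^2/4}$.

For small $\epsilon$, the negative contribution of $J$ to $U$ is absorbed by (A5). Fix such an $\epsilon$, and allow constants to depend on it. Then

$$U(a)\asymp P|a|^{-p},\qquad |a|\ge1,\tag{B1}$$

which proves (P2).

The perturbed tilted law has density $\varrho=e^{J(s)-\epsilon s\chi}$ relative to the unperturbed one. The estimates above give $\|\varrho-1\|\le C|s|^{-p}$ for $|s|\ge1$. The perturbation therefore changes $\mathbb EF(X)$ in (P3) by at most

$$|a|\,\|\chi\|\,\|\varrho\|+|a|\,\|z-\phi_\lambda(s)\|\,\|\varrho-1\|\le C|a|^{1-p}.$$

Distinguishing whether $|a|\le N^{1/p}$ shows that

$$|a|^{1-p}\le N^{1/p-1}(1+N|a|^{-p}).$$

Since $p>2$, property (P3) follows from this bound, Lemma 1, and (B1).

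Finally, $\phi$ has the sign of $z$, $|\phi|\le|\phi_\lambda|$, and $J$ is bounded. The proof of (P4) thus applies unchanged. All of Secs. A.3 and A.4, including Proposition 1, now hold for (4).

### 2. Number of Outliers

**Proof of Theorem 3.** By (B1), estimate (A15) applies with

$$b_1=c\,(N/\log^2N)^{1/p},\qquad k_2=\lfloor cN^\theta\rfloor,$$

for small $c$. Here $\theta=1-2/p$ and $k_1\asymp N^\theta\log^{4/p}N$. Summing (A15) gives $K\le Ck_1\le CN^\theta\log^2N$ w.h.p.

For the lower bound, suppose that $K\le k_2/3$. Then $H(k_+)+H(k_-)\le\frac23k_2\log N$, whereas $2H(k_2)\ge k_2\log N$. By (A14) with $k=k_2$ and $E=0$, these counts have vanishing total probability. ∎

## Appendix C: GELU, SiLU, and ELU Networks

**Proof of Theorem 4.** We use (A2) with a common tilt $\tau_+=\tau_-=\tau$. Set

$$\Psi(s)=\tfrac12[\psi(s)+\psi(-s)],\qquad V_\tau(a)=\tfrac12a^2-\Psi(\tau a).$$

We have $|\psi(s)|\le C(1+s^2)$ and $P_+-P_-=o(N)$. Hence, for fixed $\tau$ and $M$, and for $|\mathbf a|^2\le MN$,

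$$\pi(\mathbf a)=q_+^{P_+}q_-^{P_-}\exp\Big[-P\sum_iV_\tau(a_i)-PN\big(\tau-\tfrac T2\tau^2\big)+o(N^2)\Big].\tag{C1}$$

*Choice of the tilt.* Since $\phi-\phi_0$ is bounded, $\Psi(s)=s^2/4+O(1+|s|)$. A shift of the Gaussian variable and Jensen's inequality give, as $s\to\infty$,

$$\psi(s)\ge\tfrac12s^2+s\,\mathbb E[\phi(g+s)-(g+s)]=\tfrac12s^2-o(s).$$

Because $\phi\le-c$ on some interval, we also have $\psi(-s)\ge cs-C$. Therefore $\Psi(s)-s^2/4\to\infty$.

It follows that the convex function $G(\tau)=-\min_aV_\tau(a)\ge0$ is finite on $(-\sqrt2,\sqrt2)$ and diverges at both ends. The function

$$\Lambda(\tau)=G(\tau)-\tau+\tfrac T2\tau^2$$

thus has a minimizer $\tau_*$ in this open interval. Put $V=V_{\tau_*}$. This function is even, real analytic, and grows quadratically. Its set $\mathcal A$ of minimizers is therefore finite and symmetric.

The subdifferential of a maximum of smooth convex functions over a compact set is the convex hull of the derivatives at the maximizers. Optimality of $\tau_*$ thus gives

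$$1-T\tau_*\in\operatorname{conv}\{a\Psi'(\tau_*a):a\in\mathcal A\}.$$

*Lower bound.* Round this convex combination, giving equal weight to $a$ and $-a$. We obtain a vector $\mathbf a^\circ\in\mathcal A^N$ for which both $S_\pm$ have tilted mean $N(1-T\tau_*)+O(1)$ and variance $O(N)$. The same holds on the cube of side $1/N$ around $\mathbf a^\circ$. On this cube, Jensen's inequality gives $q_\pm\ge c$. By (C1),

$$\int\pi\ge\exp[PN\Lambda(\tau_*)-o(N^2)].\tag{C2}$$

*Concentration.* Since $\pi\le e^{-P|\mathbf a|^2/2}$, bound (C2) implies $|\mathbf a|^2\le MN$ w.h.p. for large $M$. This ball has volume $e^{O(N)}$. Comparing (C1) at $\tau=\tau_*$ with (C2), and using $q_\pm\le1$, gives

$$\frac1N\sum_i[V(a_i)-\min V]\to0$$

in probability. For every $\varepsilon>0$, quadratic growth of $V$ gives

$$\operatorname{dist}(a,\mathcal A)^2\le\varepsilon+C_\varepsilon[V(a)-\min V].$$

This proves the first assertion.

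Finally, apply (C1) at $\tau=1/T$. Since $\Psi(s)\le Cs^2$,

$$\pi(\mathbf a)\le\exp\big[CP|\mathbf a|^2-PN/2T+o(N^2)\big].$$

On the other hand,

$$\Lambda(\tau_*)+\frac1{2T}\ge\frac{(1-T\tau_*)^2}{2T}>0 .$$

Comparison with (C2) shows that $|\mathbf a|^2\ge cN$ w.h.p. The set $\mathcal A$ is bounded, so the first assertion now forces a positive fraction of the $|a_i|$ to exceed a positive constant. ∎
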